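# Quasi-regression for heritability with rare variants

Claude

*Autonomous unpublished manuscript*

## Abstract

Owen (2012) estimated the narrow sense heritability from $d$ independent SNPs and $n$ subjects with mean squared error $O(1/n+d^2/n^3)$. Later work reached $O(1/n+d/n^2)$. These results take the allele frequencies to be known and bounded away from zero. We remove both conditions and find how rare the variants can be.

Let the frequencies be unknown, and let every SNP associated with the phenotype have minor allele frequency at least $m/n$. For $n\le d=o(n^2)$ there is a sharp threshold at $m=\pi^{-2}\log(n^2/d)$. Above it, a reweighted quasi-regression attains the optimal rate $d/n^2$. At a fraction $\tau^2<1$ of the threshold, the minimax error is $(d/n^2)^{\Psi(\tau)+o(1)}$, where $\Psi(\tau)$ is the mass that the semicircle law on $[-1,1]$ gives to $[-\tau,\tau]$. For $d\ge n\log^9n$, consistent estimation is possible if and only if $d=o(n^2)$ and $m\log(n^2/d)\to\infty$.

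For known frequencies we find the minimax rate as a function of the whole frequency spectrum. The model retains linkage equilibrium, and the bounded phenotype may depend on the SNPs in any way.

## 1 Introduction

Sequencing studies attribute a substantial part of the heritability of height to rare variants (Wainschtein et al., 2022). When an allele appears in only a few subjects, its frequency is poorly determined. That is a problem for moment estimators of heritability, which divide by the frequency.

Theorem 1 of Owen (2012) bounds the mean squared error of bias corrected quasi-regression by $O(1/n+d^2/n^3)$. Dicker (2014) obtained $O(1/n+d/n^2)$ in a Gaussian linear model, where Verzelen and Gassiat (2018) proved it minimax. Kong and Valiant (2018) obtained the same rate without a linear model. These results standardize the predictors by their population moments and require bounded kurtosis. A SNP of frequency $m/n$ has kurtosis near $n/m$, and its sample frequency has relative error near $m^{-1/2}$. Work on unknown covariance matrices (Kong and Valiant, 2018; Chen et al., 2024; Lu, 2026) also imposes moment conditions that exclude such SNPs.

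Our main results are Theorems 2 and 3, which bound the minimax error from above and below when the frequencies are unknown. In particular, $O(1/n+d/n^2)$ is attainable whenever the associated SNPs have frequency at least $(\log n)/(9n)$. Consistency remains possible even when $m\to0$, so that most associated variants may be absent from the sample.

The closest methods come from estimating the support size of a distribution. Wu and Yang (2019) use Chebyshev polynomials for a Poisson approximation problem very like the one below, and determine its exponent up to a constant factor. Polyanskiy and Wu (2019) study such problems through duality and complex analysis, an approach that we borrow. The new ingredients here are a set of weights and a lower bound whose exponents agree, and a treatment of the dependence that one shared phenotype creates among the SNPs.

## 2 Notation and models

We write $a=O(b)$ or $a\lesssim b$ when $|a|\le Cb$ for an absolute constant $C$.

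The data are $n\ge2$ independent copies of $(\tilde x_1,\dots,\tilde x_d,y)$. The phenotype is scaled so that $|y|\le1$, and its mean need not be known. The genotypes $\tilde x_j\in\{0,1\}$ are independent, with $\Pr(\tilde x_j=1)=p_j\in(0,1)$. Put
$$\epsilon_j=\min(p_j,1-p_j),\qquad x_j=\frac{\tilde x_j-p_j}{\sqrt{p_j(1-p_j)}},\qquad \beta_j=\mathbb E(x_jy).$$
The target is $\sigma^2_{\rm L}=\sum_j\beta_j^2$. The $x_j$ are orthonormal, and the two conditional means of $y$ given $\tilde x_j$ differ by at most 2. Therefore
$$\sigma^2_{\rm L}\le1\qquad\text{and}\qquad\beta_j^2\le4p_j(1-p_j).\tag{1}$$

The upper bounds also cover allele counts in $\{0,1,2\}$ under Hardy–Weinberg equilibrium. Split each count into two indicators, tossing a fair coin for heterozygotes. This gives $2d$ independent binary predictors with the same $\sigma^2_{\rm L}$.

For $0\le m\le n/2$, let $\mathcal P_m$ contain the distributions above for which $\beta_j=0$ whenever $\epsilon_j<m/n$. SNPs with $\beta_j=0$ may be arbitrarily rare. The minimax error is
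$$\mathcal R=\inf_{\hat\sigma^2}\sup_{\mathcal P_m}\mathbb E\big((\hat\sigma^2-\sigma^2_{\rm L})^2\big).$$
Theorem 1 shows that $\mathcal R\gtrsim1$ for $d\ge n^2$, so in studying $\mathcal R$ we take $d\le n^2$. Define
$$L=\log\min(d,n^2/d),\qquad\text{so that}\qquad e^Ld/n^2=\min(1,d/n)^2.\tag{2}$$
The exponent in our bounds is
$$B=B(m,L)=4\int_0^{\sqrt m}\sqrt{(L-\pi^2s^2)_+}\,ds.\tag{3}$$
For $L>0$ it equals $L\,\Psi(\pi\sqrt{m/L})$, where $\Psi(\tau)=(4/\pi)\int_0^\tau\sqrt{(1-v^2)_+}\,dv$. Because $\Psi$ is concave on $[0,\infty)$ with $\Psi(1)=1$,
$$\min(L,\pi\sqrt{mL})\le B\le\min(L,4\sqrt{mL}).\tag{4}$$

All of the lower bounds use one ***product*** model, adapted from the complex products of Salem and Zygmund (1947). Its parameters are $p_j\le1/2$, $\Delta_j\in[0,1/2]$ and $s_j\in\{-1,0,1\}$. We call them *admissible* if $\sum_j\Delta_j^2p_j\le1/4$. The phenotype is $y=\pm1$, with
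$$\mathbb E(y\mid\boldsymbol x)=\frac{\operatorname{Im}Z}6,\qquad Z=\prod_j(1+\xi_jx_j),\qquad \xi_j=(\mathrm is_j\Delta_j-\Delta_j^2)\sqrt{\frac{p_j}{1-p_j}}.\tag{5}$$
The squared modulus of factor $j$ is at most 1 when $\tilde x_j=1$, and at most $1+8\Delta_j^2p_j$ when $\tilde x_j=0$. For admissible parameters, every subproduct of $Z$ therefore has modulus at most $e$, and $|\mathbb E(y\mid\boldsymbol x)|\le1/2$. Also $|\xi_j|^2\le3\Delta_j^2p_j$, $\mathbb E(y)=0$ and $\beta_j=\operatorname{Im}\xi_j/6$, so
$$\sigma^2_{\rm L}=\frac1{36}\sum_j\frac{s_j^2\Delta_j^2p_j}{1-p_j}.\tag{6}$$

Let a subscript $-j$ denote omission of SNP $j$. Summing over $\tilde x_j$ shows that the law of $(\tilde{\boldsymbol x}_{-j},y)$ does not involve the parameters of that SNP, and that
$$\Pr(\tilde x_j=1\mid\tilde{\boldsymbol x}_{-j},y)=p_j\,\frac{6+y(1-\Delta_j^2)\operatorname{Im}Z_{-j}+ys_j\Delta_j\operatorname{Re}Z_{-j}}{6+y\operatorname{Im}Z_{-j}}.\tag{7}$$
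Thus the mass function of one subject is affine in $(p_j,p_js_j)$.

## 3 Quasi-regression with known frequencies

This case provides the benchmark. Order the SNPs so that $\epsilon_1\ge\dots\ge\epsilon_d$, and let
$$\hat\sigma^2_{(k)}=\frac1{n(n-1)}\sum_{i\ne i'}\sum_{j\le k}x_{ij}x_{i'j}y_iy_{i'}.$$
Owen's bias corrected estimator is $\hat\sigma^2_{(d)}$. Truncation is a classical device for quadratic functionals of Gaussian sequences (Fan, 1991).

**Theorem 1.** *Let the $p_j$ be known, with $\sum_j\epsilon_j\ge1/2$. The minimax mean squared error over all phenotypes with $|y|\le1$ is within absolute constant factors of*
$$\frac1n+\min\Big\{1,\ \min_{0\le k\le d}\Big[\frac k{n^2}+\Big(\sum_{j>k}\epsilon_j\Big)^2\Big]\Big\}.$$

*Proof.* The kernel of the U-statistic $\hat\sigma^2_{(k)}$ has second moment at most $k$. Its conditional mean given one subject has second moment at most 1. Hence its variance is at most $4/n+2k/(n(n-1))$. By (1), its bias has magnitude at most $4\sum_{j>k}\epsilon_j$. The estimate 0 has error at most 1. This proves the upper bound.

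For the lower bound, recode so that $p_j=\epsilon_j$. We use Le Cam's bound (Tsybakov, 2009, Chapter 2): if two priors give values of $\sigma^2_{\rm L}$ that differ by $D$, and their data distributions have $\chi^2$ divergence $O(1)$, then the minimax error is $\gtrsim D^2$.

First take $s_j=1$ and $\Delta_j^2=1/(8\sum_lp_l)$ in (5), so that $\sigma^2_{\rm L}\gtrsim1$. Multiplying the regression function by $1-n^{-1/2}$ changes $\sigma^2_{\rm L}$ by $\gtrsim n^{-1/2}$. The divergence per subject is $O(1/n)$, which gives the term $1/n$.

Next let $t_j=\min(\epsilon_j,t)$, for the largest $t\le1/2$ with $\sum_jt_j^2\le n^{-2}$. Put $S=\sum_jt_j$ and $k=\#\{j:\epsilon_j>t\}$. Then $S\ge\sum_{j>k}\epsilon_j$. If $k>0$, then $kt^2\le\sum_jt_j^2=n^{-2}$, and so $S\ge1/(n^2t)\ge\sqrt k/n$.

Take $\Delta_j^2p_j=t_j/(4\max(1,S))$ and independent fair signs $s_j$. By (6), $\sigma^2_{\rm L}\ge\min(1,S)/144$. The regression functions for sign vectors $s$ and $s'$ have inner product
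$$I(s,s')=\frac1{72}\operatorname{Re}\Big\{\prod_j(1+\xi_j\bar\xi_j')-\prod_j(1+\xi_j\xi_j')\Big\}.$$
This is odd in $s$, and flipping $s_j$ changes it by $O(t_j)$. Compare the mixture with the model in which $y$ is an independent fair sign. The bounded differences inequality gives
$$1+\chi^2=\mathbb E\big((1+I)^n\big)\le\mathbb E(e^{nI})\le\exp\Big(O\Big(n^2\sum_jt_j^2\Big)\Big)=O(1).$$
The minimax error is therefore $\gtrsim\min(1,S)^2$. □

Taking every $p_j=1/2$ shows that, for $d\le n^2$,
$$\mathcal R\gtrsim1/n+d/n^2.\tag{8}$$
For other known spectra the error can be far below $d/n^2$. If $\epsilon_j=j^{-3/2}/2$, then it is $O(1/n)$ for every $d$.

## 4 Quasi-regression with unknown frequencies

We estimate $\mathrm{Cov}(\tilde x_j,y)^2$ without bias and multiply by an estimate of $1/p_j+1/(1-p_j)$. We may assume $n\ge8$, because otherwise the estimate 0 has error $O(1/n)$.

Let $N_j=\sum_i\tilde x_{ij}$. Let $D_j$ be the average, over all permutations of the subjects, of
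$$\tfrac14(\tilde x_{1j}-\tilde x_{2j})(y_1-y_2)(\tilde x_{3j}-\tilde x_{4j})(y_3-y_4).$$
Choose an integer $K\ge2$ and bounded weights $h_0=1,h_1,h_2,\dots$, and put $\rho=1-1/K$. The estimator is
$$\hat\sigma^2_h=\sum_jD_j\{f(N_j-2)+f(n-N_j-2)\},\qquad f(k)=\frac{n-3}{k+1}\big(1-\rho^{k+1}h_{k+1}\big).\tag{9}$$
Only SNPs with $2\le N_j\le n-2$ enter, since $D_j=0$ for the others. Each $D_j$ can be computed from $N_j$ and the sample means and variances of $y$ in the two genotype groups. Given the weights, the cost is $O(nd)$.

**Proposition 1.** *Let $b(p)=\mathbb E(\rho^Nh_N)$ for $N\sim\mathrm{Bin}(n-3,p)$. Then*
$$\mathbb E(\hat\sigma^2_h)=\sigma^2_{\rm L}-\sum_j\beta_j^2\{(1-p_j)b(p_j)+p_jb(1-p_j)\}.$$

*Proof.* A term of $D_j$ vanishes unless exactly two of its four subjects have $\tilde x_{ij}=1$. Within that term we may thus replace $N_j-2$ by the count $N'$ among the other $n-4$ subjects. The term is independent of $N'$ and has mean $\beta_j^2p_j(1-p_j)$. Since $h_0=1$ and $\frac{n-3}{k+1}\binom{n-4}k=\binom{n-3}{k+1}$, we have $\mathbb E(f(N'))=(1-b(p_j))/p_j$. The other half of (9) is symmetric. □

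The error depends on the weights through
$$H=\sup_k|h_k|\quad\text{and}\quad\delta=\sup_{\lambda\ge\rho m}|F(\lambda)|,\qquad\text{where}\quad F(\lambda)=e^{-\lambda}\sum_{k\ge0}h_k\frac{\lambda^k}{k!}.$$

**Proposition 2.** *For every distribution in $\mathcal P_m$,*
$$\mathbb E\big((\hat\sigma^2_h-\sigma^2_{\rm L})^2\big)\lesssim\frac1n+K^5\frac d{n^2}\big(H^2+e^L\delta^2\big).$$

*Proof.* Lemma 1 of the appendix bounds the variance. For the bias, put $q=\rho p/(1-p/K)\in[\rho p,p]$. Then $b(p)=(1-p/K)^{n-3}\mathbb E(h_N)$ with $N\sim\mathrm{Bin}(n-3,q)$. This binomial is within total variation distance $q$ of the Poisson law with the same mean (Barbour and Hall, 1984). Also $|F'|\le2H$. Hence $|\mathbb E(h_N)-F(nq)|\le8Hq$, and
$$|b(p)|\le e^{-np/(2K)}(\delta+8Hp)\qquad\text{for }p\ge m/n.$$
By (1), $\sum_j\beta_j^2e^{-np_j/(2K)}\lesssim K\min(1,d/n)$, and likewise with $1-p_j$ in place of $p_j$. The bias is therefore $O(K\delta\min(1,d/n)+KH/n)$. Now apply (2). □

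The obvious weights, $h_k=0$ for $k\ge1$, have $F(\lambda)=e^{-\lambda}$. Their relative bias does not vanish when $m$ is fixed. To improve on them we use the Laguerre polynomials $\mathcal L_k$ and the Bessel function $J_0$. For $t,\lambda\ge0$ (Szegő, 1975, equations 5.1.16 and 7.21.3),
$$e^{-\lambda}\sum_{k\ge0}\mathcal L_k(t)\frac{\lambda^k}{k!}=J_0(2\sqrt{t\lambda}),\qquad|\mathcal L_k(t)|\le e^{t/2},\qquad\mathcal L_0=1.\tag{10}$$
Given $L>0$, $a>0$ and $t_1,\dots,t_K\in[0,L]$, define
$$G(t)=\Big(\frac{\sin(a\sqrt t/2)}{a\sqrt t/2}\Big)^4\prod_{r=1}^K\cosh^2\big(a\sqrt{t_r-t}\big),\qquad h_k=\frac{\int_0^LG(t)\mathcal L_k(t)\,dt}{\int_0^LG(t)\,dt}.\tag{11}$$
Each hyperbolic cosine is entire in $t$ and becomes an ordinary cosine for $t>t_r$. A single such factor is the limiting Dolph–Chebyshev pattern of van der Maas (1954). We need many of them to reach the best exponent.

**Proposition 3.** *Suppose that $(K+1)a\le\sqrt{\rho m}$, and let $u(t)=2a\sum_r\sqrt{(t_r-t)_+}$. The weights (11) satisfy*
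$$H+e^{L/2}\delta\le\frac{e^{O(K)}}{\min(1,a^2L)}\max_{0\le t\le L}\exp\{u(t)+t/2-u(0)\}.$$

*Proof.* Write $S(t)$ for the first factor of $G$. On $[0,\infty)$ we have $0\le G\le Se^u$, and $\int_0^\infty S=O(a^{-2})$.

For $0\le t\le a^{-2}$ we have $S(t)\ge1/2$ and $u(t)\ge u(0)-2K$. On the same range, factor $r$ is at least $\frac14\exp\{2a\sqrt{(t_r-t)_+}\}$, where for $t>t_r$ we use $\cos^2(1)>1/4$. Thus
$$\int_0^LG\ge\min(L,a^{-2})\,e^{u(0)-O(K)}.\tag{12}$$
With (10), this gives the bound on $H$.

For each real $v_2$, the function $v_1\mapsto G((v_1^2+v_2^2)/4)$ is entire of exponential type at most $(K+1)a$. It is bounded and integrable on the real line. By the Paley–Wiener theorem, its Fourier transform vanishes at $\sqrt\lambda$ when $\lambda\ge\rho m$. Integrating over $v_2$ and passing to polar coordinates gives
$$\int_0^\infty G(t)J_0(2\sqrt{t\lambda})\,dt=0.$$
Now (10) and $|J_0|\le1$ yield $\delta\le\int_L^\infty G\big/\int_0^LG$. The numerator is $O(a^{-2})$ because $u=0$ on $[L,\infty)$. Use (12) and take $t=L$ in the maximum. □

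**Theorem 2.** *There is an absolute constant $C$ such that*
$$\mathcal R\lesssim\frac1n+\min\Big(1,\frac dn\Big)^2e^{-B+C\sqrt B}.\tag{13}$$
*If $m\ge(1+\eta)L/\pi^2$ for some $\eta>0$, then, with $C_\eta$ depending only on $\eta$,*
$$\mathcal R\le C_\eta\Big(\frac1n+\frac d{n^2}\Big).\tag{14}$$
*For $n\ge8$, estimators of the form (9) attain both bounds.*

*Proof.* For (13) we may reduce $m$ to $\min(m,L/\pi^2)$. This enlarges $\mathcal P_m$ and leaves $B$ unchanged. If $mL<1$ then $B\le4$, and Proposition 2 with $K=2$ and $h_k\equiv1$ suffices. Otherwise take
$$K=\lceil(mL)^{1/4}\rceil+1,\qquad a=\frac{\sqrt{\rho m}}{K+1},\qquad t_r=(L-\pi^2r^2a^2)_+.$$
Then $a^2L\gtrsim1$, and $K=O(\sqrt B)$ by (4). Comparing sums with integrals gives, for $0\le t\le L$,
$$u(t)\le2\int_0^\infty\sqrt{(L-t-\pi^2s^2)_+}\,ds=\frac{L-t}2,$$
and
$$u(0)\ge2\int_a^{\sqrt{\rho m}}\sqrt{(L-\pi^2s^2)_+}\,ds\ge\frac B2-\frac{4\sqrt{mL}}K.$$
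By Proposition 3, $H^2+e^L\delta^2\le e^{L-B+O(K)}$. Proposition 2 and (2) now give (13).

For (14), constant weights again suffice if $L<1$. Otherwise take
$$a=\frac{(1+\eta)^{1/4}\sqrt L}{\pi K},\qquad t_r=L\Big(1-\frac{r^2}{K^2}\Big),$$
with $K$ large and depending only on $\eta$. Then $(K+1)a\le\sqrt{\rho m}$ and $a^2L\ge(\pi K)^{-2}$. For $0<t\le L$,
$$\frac{u(0)-u(t)}t=\frac{2(1+\eta)^{1/4}}{\pi K}\sum_{r=1}^K\varphi\Big(\frac tL,\frac rK\Big),\qquad\varphi(v,s)=\frac{\sqrt{1-s^2}-\sqrt{(1-s^2-v)_+}}v.$$
We have $\int_0^1\varphi(v,s)\,ds=\pi/4$ for every $v\in(0,1]$. Also $0\le\varphi\le(1-s^2)^{-1/2}$, and $\varphi$ extends continuously to $[0,1]\times[0,1)$. The Riemann sums over $s\le s_0$ converge uniformly in $v$ for each $s_0<1$, and the omitted integral is uniformly small when $s_0$ is near 1.

It follows that, for $K$ large enough, $u(0)-u(t)\ge t/2$ on $[0,L]$. Proposition 3 then bounds $H+e^{L/2}\delta$ by a function of $\eta$, and Proposition 2 gives (14). □

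Since $L\le\log n$, the bound (14) holds for every $d\le n^2$ once $m\ge(\log n)/9$. Owen's assumption $\epsilon_j\ge\epsilon_0$ corresponds to $m=n\epsilon_0$.

## 5 A matching lower bound

The exponent $B$ cannot be improved, even for a binary phenotype with known mean.

**Theorem 3.**
$$\mathcal R\gtrsim\frac1n+\frac d{n^2}+\min\Big(1,\frac d{n(1+L)^9}\Big)^2e^{-B-41\sqrt B}.$$

*Proof.* By (8), only the last term needs proof. By (2), that term is $O(d/n^2)$ when $L$ is bounded, so we take $L$ larger than a suitable absolute constant. Note that $n,d\ge e^L$. We may assume $m\ge1/L$, because $\mathcal R$ decreases in $m$ and $B(1/L,L)\le4$. We may also assume $B+41\sqrt B\le L$, since otherwise the last term is at most $d/n^2$. In particular $m<L/\pi^2$.

Put
$$\ell=L+40\log L,\qquad M=\lceil L^4\rceil,\qquad\omega=e^{-1-B(m,\ell)/2}.$$
The ratio $B(m,L)/L$ decreases in $L$, so $B(m,\ell)\le B\ell/L\le B+40\sqrt B$. Considering $B\ge L/4$ and $B<L/4$ separately shows that $B+40\sqrt B\le L-\sqrt L/2$. Hence
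$$\omega^2\ge e^{-2-B-40\sqrt B}\ge L^6e^{-L}.\tag{15}$$

For $\Phi$ holomorphic near the disc $|z|\le M$ and real on the real axis, let
$$\|\Phi\|_*=\max_{|z|\le M}|\Phi(z)|\,e^{\operatorname{Re}z-|z|}.$$
Lemma 2 supplies a signed measure $\mu$ on $[m,M]$, of total variation at most 1, such that every such $\Phi$ satisfies
$$\Big|\int\Phi\,d\mu-\omega\Phi(0)\Big|\le e^{-\ell/2}\|\Phi\|_*.\tag{16}$$

*The priors.* We use the product model with $\Delta_j^2=\Delta^2=\min\{M^{-2},n/(32dm)\}$. For $t\in[0,1]$, draw the pairs $(p_j,s_j)$ independently from a mixture of three kinds of SNP.

1. With probability $\frac m{2\lambda}|\mu|(d\lambda)$, set $p_j=\lambda/n$. Make this SNP active with probability $t$ on the positive set of $\mu$, and with probability $1-t$ on the negative set. An active SNP gets a fair sign $s_j$, and an inactive one gets $s_j=0$.
2. For each $k=1,\dots,M$, with probability $\nu=m/(2M^2)$ make it a *reference SNP of type $k$*, with $(p_j,s_j)=(k/n,0)$.
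3. With the remaining probability, set $(p_j,s_j)=(m/n,0)$.

The first two kinds each have total probability at most $1/2$, and $\mathbb E(np_j)\le2m$. Thus $\Delta^2\sum_jp_j$ has mean at most $1/16$ and summands at most $1/n$. By Chernoff's bound it exceeds $1/8$ with probability at most $e^{-n/48}$. Every admissible draw gives a distribution in $\mathcal P_m$.

*The heritabilities are separated.* Define $\sigma^2_{\rm L}$ by (6) for all draws, and put $\Theta=\Delta^2dm/n$. Apply (16) to $\Phi(z)=1/(1-z/n)$, which has $\|\Phi\|_*\le2$. Using (15),
$$\mathbb E_1(\sigma^2_{\rm L})-\mathbb E_0(\sigma^2_{\rm L})=\frac\Theta{72}\int\frac{\mu(d\lambda)}{1-\lambda/n}\ge\frac{\Theta\omega}{144}.\tag{17}$$
Under either prior,
$$\mathrm{Var}(\sigma^2_{\rm L})\lesssim\frac{d\Delta^4mM}{n^2}=\frac{\Theta^2M}{dm}\lesssim\Theta^2L^5e^{-L}\le\frac{\Theta^2\omega^2}L.\tag{18}$$

*The data do not distinguish the priors.* Fix a statistic $T\in[0,1]$. Let $g(t)$ be the prior mean of $\mathbb E(T)$, counting inadmissible draws as 0. Let $Q_j(z,s)$ be $\mathbb E(T)$ with $(p_j,s_j)$ replaced by $(z/n,s)$. By (7), it is a polynomial in $z$ and $zs$. Therefore
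$$W_j(z)=\tfrac12Q_j(z,1)+\tfrac12Q_j(z,-1)-Q_j(z,0)\tag{19}$$
is a real polynomial divisible by $z^2$.

Let $A_j$ be the event $\Delta^2\sum_{l\ne j}p_l\le1/8$. On $A_j$, every possible draw for SNP $j$ is admissible. Each factor of the prior is affine in $t$, so the product rule gives
$$g'(t)=\frac m2\int\Phi\,d\mu+O(de^{-n/48}),\qquad\Phi(z)=\frac1z\sum_j\mathbb E_t\big(1_{A_j}W_j(z)\big).$$
Here $\Phi$ is a polynomial with $\Phi(0)=0$.

For $1\le|z|\le M$, let $J$ be the set of reference SNPs $j$ of type $\lceil|z|\rceil$ for which $A_j$ holds. Both $A_j$ and $W_j$ are independent of the draw for SNP $j$, and so
$$z\Phi(z)=\nu^{-1}\,\mathbb E_t\Big(\sum_{j\in J}W_j(z)\Big).$$
If $J$ is nonempty, then the draw is admissible and Lemma 3 bounds the sum. With the maximum principle for $|z|<1$, we get $\|\Phi\|_*\lesssim\nu^{-1}\Delta^2M^{5/2}\sqrt d$. Also $\Delta^2\sqrt d\le\min(\sqrt d,Ln/\sqrt d)\le Le^{L/2}$. By (16),
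$$|g'(t)|\lesssim M^{9/2}Le^{(L-\ell)/2}+n^2e^{-n/48}\lesssim1/L.\tag{20}$$

Finally, let $T$ indicate that a given estimator exceeds the midpoint of the two means in (17). Suppose its maximal error were below a small constant times $\Theta^2\omega^2$. Then (18) and Chebyshev's inequality would give $g(0)\le1/4$ and $g(1)\ge3/4$, contradicting (20). Hence $\mathcal R\gtrsim\Theta^2\omega^2$. The theorem follows from (15) and $\Theta\gtrsim\min\{1,d/(nL^9)\}$. □

**Corollary 1.** *Let $n\to\infty$ with $n\le d\le n^2$, so that $L=\log(n^2/d)$.*

*(a) If $L\to\infty$ and $\pi^2m/L\to\tau^2$, then $\mathcal R$ is of exact order $d/n^2$ for $\tau>1$. For $0\le\tau\le1$,*
$$\mathcal R=\Big(\frac d{n^2}\Big)^{\Psi(\tau)+o(1)},\qquad\Psi(\tau)=\frac2\pi\Big(\arcsin\tau+\tau\sqrt{1-\tau^2}\Big).$$

*(b) If $d\ge n\log^9n$, then $\log\mathcal R=-B+O(1+\sqrt B)$. In particular, $\mathcal R\to0$ if and only if $L\to\infty$ and $mL\to\infty$.*

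*Proof.* Combine Theorems 2 and 3 with (4), noting that $1/n\le d/n^2=e^{-L}\le e^{-B}$. □

Owen (2012) mentions frequencies as small as $m/n$ with $m>0$ fixed. For that case, when $n\log^9n\le d=o(n^2)$, the minimax error is
$$\exp\Big\{-(4+o(1))\sqrt{m\log(n^2/d)}\Big\}.$$

At and below the threshold, our bounds still differ by a factor $e^{O(\sqrt B)}$, and also by powers of $L$ when $d<n\log^9n$. For $m>1$, the lower bound uses unassociated SNPs rarer than $m/n$. If those were known to be absent, Theorem 2 would still hold, but we do not claim that its constants would be sharp.

## Appendix

Lemma 1 is used for the upper bound, and Lemmas 2 and 3 for the lower bound.

**Lemma 1.** *For $n\ge8$ and any allele frequencies, $\mathrm{Var}(\hat\sigma^2_h)\lesssim1/n+K^5H^2d/n^2$.*

*Proof.* Recoding $\tilde x_j$ as $1-\tilde x_j$ exchanges the two halves of (9). It is therefore enough to study $T=\sum_jD_j\phi(N_j-2)$ for
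$$\phi(k)=\frac{n-3}{k+1}\qquad\text{and for}\qquad\phi(k)=\frac{n-3}{k+1}\rho^{k+1}h_{k+1}.\tag{21}$$
Shifting $y$ leaves $T$ unchanged, so assume $\mathbb E(y)=0$ and $|y|\le2$. As in Proposition 1, $T$ is the average over permutations of $\sum_j\gamma_j(1,2)\gamma_j(3,4)g_j$, where
$$\gamma_j(1,2)=\tfrac12(x_{1j}-x_{2j})(y_1-y_2),\qquad g_j=p_j(1-p_j)\,\phi\Big(\sum_{i\ge5}\tilde x_{ij}\Big).$$

Expand $g_j=\sum_{S\subseteq\{5,\dots,n\}}c_{j,|S|}\prod_{i\in S}x_{ij}$, and put $w_{jr}=\binom{n-4}rc_{jr}^2$. Let $\nabla$ be the forward difference. Extracting the coefficient of one $x_{ij}$ applies $\sqrt{p_j(1-p_j)}\,\nabla$ to $\phi$. Parseval's identity then gives, for $s=0,1,2$,
$$\sum_rs!\binom rsw_{jr}\le V_{js}:=p_j^2(np_j)^s\,\mathbb E\big((\nabla^s\phi)(N)^2\big),\qquad N\sim\mathrm{Bin}(n-4-s,p_j).\tag{22}$$

With $u_{ij}=x_{ij}y_i-\beta_j$,
$$\gamma_j(1,2)=\beta_j+\tfrac12(u_{1j}+u_{2j})-\tfrac12(x_{1j}y_2+y_1x_{2j}).$$
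Multiplying out $\gamma_j(1,2)\gamma_j(3,4)$ splits $T$ into 25 terms. Fix one. It has $\alpha\in\{0,1,2\}$ factors $\beta_j$ and $\kappa$ mean zero factors on distinct subjects, where $2-\alpha\le\kappa\le4$. The degree $r$ part of $g_j$ contributes $\binom{n-4}r$ times a completely degenerate U-statistic of order $\kappa+r$.

If $\kappa+r>0$, one factor in the kernel is $x_{ij}$ or $u_{ij}$. For any coefficients $v_j$,
$$\mathbb E\Big(\Big(\sum_jv_jx_{ij}\Big)^2\Big)=\sum_jv_j^2,\qquad\mathbb E\Big(\Big(\sum_jv_ju_{ij}\Big)^2\Big)\le4\sum_jv_j^2.$$
Apply this conditionally on the other subjects. The other factors have second moment at most 4, and all but at most four have second moment 1. So the kernel has second moment $O(\sum_j\beta_j^{2\alpha}c_{jr}^2)$. The variance of the U-statistic is at most this divided by $\binom n{\kappa+r}$.

Different values of $r$ give uncorrelated statistics, and
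$$\binom{n-4}r\Big/\binom n{\kappa+r}\le\Big(\frac{r+\kappa}n\Big)^\kappa\le\Big(\frac{r+4}n\Big)^{2-\alpha}.$$
The case $\alpha=2$, $r=0$ is constant. Hence (22) yields
$$\mathrm{Var}(T)\lesssim\sum_j\Big\{\beta_j^4V_{j1}+\frac{\beta_j^2}n(V_{j0}+V_{j1})+\frac{V_{j0}+V_{j1}+V_{j2}}{n^2}\Big\}.\tag{23}$$

Write $\lambda_j=np_j$, so that $\beta_j^2\le4\lambda_j/n$. For the first function in (21), $|\nabla^s\phi(k)|\le2n(k+1)^{-s-1}$. If $N\sim\mathrm{Bin}(n',p)$, then $\mathbb E\{1/((N+1)\cdots(N+q))\}\le(n'p)^{-q}$. Taking $q=2s+2$ gives
$$V_{js}\lesssim\lambda_j^{s+2}(1+\lambda_j)^{-2s-2}\le(1+\lambda_j)^{-s}.$$
Thus (23) is $O(1/n+d/n^2)$.

For the second function, $|\nabla^s\phi(k)|\le4nH\rho^k$ and $\mathbb E(\rho^{2N})\le e^{-\lambda_j/(4K)}$. Term $j$ of (23) is then at most a constant times
$$H^2n^{-2}(1+\lambda_j)^5e^{-\lambda_j/(4K)}\lesssim H^2K^5n^{-2}.\qquad\square$$

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $\ell\ge1$, $M\ge C_0\ell^3$, $0<m<M$ and $\omega=e^{-1-B(m,\ell)/2}$. Then some signed measure $\mu$ on $[m,M]$, of total variation at most 1, satisfies (16).*

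*Proof.* It suffices to show that
$$\omega|\Phi(0)|\le\max_{[m,M]}|\Phi|+e^{-\ell/2}\|\Phi\|_*.\tag{24}$$
Indeed, give pairs $(f,\Phi)$ with $f\in C[m,M]$ the norm $\max|f|+e^{-\ell/2}\|\Phi\|_*$. By (24), the functional $(\Phi,\Phi)\mapsto\omega\Phi(0)$ has norm at most 1. Extend it to all pairs by the Hahn–Banach theorem. Its first component is integration against the required $\mu$.

Scale $\Phi$ so that the right side of (24) is 1, and put $U(w)=\log|\Phi(w^2)|$. For $|w|^2\le M$,
$$U(w)\le\ell/2+2(\operatorname{Im}w)^2,\qquad\text{and}\qquad U(w)\le0\ \text{ if $w$ is real and }w^2\ge m.\tag{25}$$
Define $\theta_0\in[0,\pi/2)$ by $\cos\theta_0=\min(1,\pi\sqrt{m/\ell})$. Then
$$\frac{B(m,\ell)}2=\frac\ell\pi\Big(\frac\pi2-\theta_0+\sin\theta_0\cos\theta_0\Big).$$
We need $U(0)\le B(m,\ell)/2+1$. If $\theta_0\le2/\ell$, this follows from $U(0)\le\ell/2$.

Otherwise, define
$$v(\theta)=\frac{\sqrt\ell\,\sin\theta_0}{2\sin\theta}\qquad\text{for }\theta_0\le\theta\le\pi-\theta_0.$$
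Let $v$ fall linearly to 0 over an interval of length $1/\ell$ on each side, and vanish on the rest of $[0,\pi]$. Extend it by $v(\theta+\pi)=-v(\theta)$. Then $|v|\le\sqrt\ell/2$, and $v$ has Lipschitz constant $O(\ell^{3/2})$. The Schwarz integral
$$\chi(\zeta)=\frac{\mathrm i}{2\pi}\int_{-\pi}^\pi\frac{e^{\mathrm i\theta}+\zeta}{e^{\mathrm i\theta}-\zeta}\,v(\theta)\,d\theta$$
is holomorphic in the unit disc and continuous on its closure. It satisfies $\chi(0)=0$, $\operatorname{Im}\chi(e^{\mathrm i\theta})=v(\theta)$ and $|\chi|^2\le C_0\ell^3$ for an absolute $C_0$.

For $|\psi|<\theta_0-1/\ell$,
$$\chi(e^{\mathrm i\psi})=\frac1{2\pi}\int_{-\pi}^\pi v(\theta)\cot\frac{\theta-\psi}2\,d\theta=\frac1\pi\int_0^\pi\frac{v(\theta)}{\sin(\theta-\psi)}\,d\theta.$$
This is real, even and convex in $\psi$. It is therefore at least
$$\chi(1)\ge\frac{\sqrt\ell\,\sin\theta_0}{2\pi}\int_{\theta_0}^{\pi-\theta_0}\frac{d\theta}{\sin^2\theta}=\frac{\sqrt\ell\,\cos\theta_0}\pi=\sqrt m.$$
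Since $\chi$ is odd, (25) gives $U\circ\chi\le0$ on both arcs where $v$ vanishes. On the four linear pieces, $U\circ\chi\le\ell$. Jensen's inequality for the holomorphic function $\Phi(\chi^2)$ now gives
$$U(0)\le\frac1\pi\int_{\theta_0}^{\pi-\theta_0}\Big(\frac\ell2+\frac{\ell\sin^2\theta_0}{2\sin^2\theta}\Big)d\theta+\frac2\pi=\frac{B(m,\ell)}2+\frac2\pi.\qquad\square$$

The last lemma shows that the effects of perturbing different SNPs accumulate like $\sqrt d$, although they all act on the same phenotype.

**Lemma 3.** *Let $M\ge4$ and $2M^2\le n$. Consider an admissible product model with all $\Delta_j=\Delta\in(0,1/M]$, and a statistic $T\in[0,1]$. Let $1\le k\le M$, and let $J$ be a set of SNPs with $(p_j,s_j)=(k/n,0)$. For complex $z$ with $k-1\le|z|\le k$, the polynomials (19) satisfy*
$$\Big|\sum_{j\in J}W_j(z)\Big|\lesssim\Delta^2M^{5/2}\sqrt d\;e^{|z|-\operatorname{Re}z}.$$

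*Proof.* Take a complex $s$ with $|s|\le1/(\Delta M)$. Replacing $(p_j,s_j)$ by $(z/n,s)$ multiplies the mass function of one subject by $1+\psi_j$, where $\mathbb E(\psi_j)=0$. From (7),
$$\psi_j=\frac{x_j}{n\sqrt{p_j(1-p_j)}}\cdot\frac{(z-k)\{6+y(1-\Delta^2)\operatorname{Im}Z_{-j}\}+yzs\Delta\operatorname{Re}Z_{-j}}{6+y\operatorname{Im}Z}.$$
Let $\Gamma_{jl}=\mathbb E(\psi_j\bar\psi_l)$ for $j,l\in J$. We bound the operator norm of $\Gamma$, and then its diagonal more precisely.

The denominator $6+y\operatorname{Im}Z$ is at least 3 and is common to all $j$. Apart from it, $\psi_j$ is a linear combination of $x_j$, $yx_jZ_{-j}$ and $yx_j\bar Z_{-j}$, with coefficients $O(\sqrt{M/n})$. The $x_j$ are orthonormal. By independence, the Gram matrix of the $x_jZ_{-j}$ has diagonal entries at most $e^2$, and other entries of modulus at most $e^2|\xi_j||\xi_l|$. Its norm is $O(1)$ because $\sum_j|\xi_j|^2\le3/4$. Hence $n\|\Gamma\|\lesssim M$.

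Let $w$ and $w'$ be the values of (7) before and after the replacement. They have the form
$$nw=k(1+\Delta^2c),\qquad nw'=z(1+\Delta^2c+s\Delta c'),$$
with random $c,c'\in[-1,1]$. Thus $n|w'-w|\le|z-k|+2$ and $nw(1-w)\ge k(1-1/M)^2$. Using $|z-k|\le2k\le2M$,
$$n\Gamma_{jj}=n\,\mathbb E\Big(\frac{|w'-w|^2}{w(1-w)}\Big)\le\frac{|z-k|^2}k+O(1)\le2(|z|-\operatorname{Re}z)+O(1).$$

Put $\gamma=\max_j\Gamma_{jj}$. By Schur's inequality, the entrywise $r$th power of $\Gamma$ has norm at most $\|\Gamma\|\gamma^{r-1}$. The Cauchy–Schwarz inequality now gives
$$\Big|\sum_{j\in J}\{Q_j(z,s)-\mathbb E(T)\}\Big|^2\le\sum_{j,l\in J}\{(1+\Gamma_{jl})^n-1\}\le d\|\Gamma\|\sum_{r=1}^n\binom nr\gamma^{r-1}\le dn\|\Gamma\|e^{n\gamma}.$$
So the polynomial $P(s)=\sum_{j\in J}\{Q_j(z,s)-\mathbb E(T)\}$ is $O(\sqrt{dM}\,e^{|z|-\operatorname{Re}z})$ on a disc of radius $1/(\Delta M)\ge1$. The polynomial $\frac12P(s)+\frac12P(-s)-P(0)$ has a double zero at 0, and its value at $s=1$ is $\sum_{j\in J}W_j(z)$. The Schwarz lemma supplies the remaining factor $(\Delta M)^2$. □
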